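\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newtheorem{assumption}{Assumption}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\gY}{\mathcal{Y}}

\title{Counting Repeats: A Short Proof of Bias Control\\
for Private Language Model Watermarks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A private watermark can reveal how much of a corpus was machine generated while
revealing little about any one text, but low-entropy prompts bias the estimate
downward. For the Red-Green Sequence (RGS) watermark, Han and Hashimoto proved
that raising the green fraction cannot increase the normalized bias, on a range
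that depends on the sampler. We give a shorter proof of the full statement. For
the rejection sampler, the normalized bias is exactly the probability of
returning a previously rejected text, given that the first candidate is
rejected. This probability is a power series in the red fraction with
nonnegative coefficients. For the parallel sampler, one chord inequality
suffices. The same arguments extend the result from the infinite-budget limit to
every finite candidate budget.
\end{abstract}

\section{Introduction}

Watermarks are usually built to identify individual texts, although an auditor
may only want to know what fraction of a corpus carries the mark. The RGS
watermark of \citet{han2026} serves this narrower purpose under local
differential privacy. A secret key colors each complete text green with
probability $\pi_0$, the decoder mildly prefers green texts, and the auditor
rescales the observed green frequency as in randomized response
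\citep{warner1965}.

The difficulty is that a decoder can only prefer green texts when the model
offers it a choice. Low-entropy prompts therefore leave a bias that more data
does not remove. The analysis of \citet{han2026} culminates in their
Proposition~5, which shows that this bias can be controlled by raising $\pi_0$.
Their paper labels no statement a theorem, and we take this proposition, which
has the longest proof, as its main result. For each of the two RGS samplers,
that proof expands the bias as a sum over texts, leaves out one color at a time,
isolates an auxiliary monotone function, and applies stochastic domination for
product measures.

We show that these computations can be avoided. The rejection sampler behaves
ideally on every text it sees for the first time, so all of its bias comes from
repeats. The probability of returning a repeat can be written down directly, and
monotonicity is visible in the formula. For the parallel sampler, we turn some
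red texts green and use the fact that a concave function lies above its chords.

The whole proof is in Section~\ref{sec:bias}, and the only outside result it
uses is Jensen's inequality. With a few more lines it covers finite candidate
budgets, including the budget $M=20$ in the experiments of \citet{han2026}. For
completeness we also reprove their privacy and mean squared error (MSE)
guarantees, on which the main proof does not depend.

\section{Related Work}

Red-green watermarks originate with \citet{kirchenbauer2023}, who bound the
expected green probability from below in terms of an entropy of the model.
\citet{luan2026} implement the token-level scheme with the same accept-reject
rule that RGS applies to sequences, and \citet{dathathri2024} use collision
probabilities to analyze tournament sampling. \citet{ye2026} uses concavity of
the gain in green probability to find the least favorable token distribution at
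a fixed green fraction, whereas we fix the distribution and vary the green
fraction. The closest work is \citet{han2026}. The watermark, the estimator and
Propositions~\ref{prop:privacy}--\ref{prop:main} are theirs, up to the form of
the remainder in Proposition~\ref{prop:mse}. Their proof is the only earlier
proof of Proposition~\ref{prop:main} that we know.

Both of our tools have precedents. Rejection sampling against a pseudorandom
function is standard in steganography \citep{hopper2002}, where
\citet{dedic2008} already treat first occurrences and repeated samples
separately. Our use of this distinction differs in giving an exact formula for
the normalized bias. The recoloring step is the sprinkling coupling from random
graph theory. The inequality that it yields also follows from the concavity of
multilinear extensions of submodular functions along nonnegative directions
\citep{calinescu2011}, but we prove it directly. The variance bound in the
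appendix is the usual martingale argument for the inequality of
\citet{efron1981}, which \citet{han2026} also use.

\section{Problem Setup}

\subsection{Colors}

Let $\gY$ be the countable set of texts. Fix $\eps>0$ and write
$\alpha=e^{-\eps}$. A key $k$ colors each text green or red, and we use the same
idealization of the key as \citet{han2026}.

\begin{assumption}[Ideal coloring]
\label{ass:color}
Under a random key, distinct texts are green independently, each with
probability $\pi_0\in(0,1)$. The key is independent of the randomness used by
the samplers.
\end{assumption}

All text distributions below are fixed, and depend on neither $k$ nor $\pi_0$.
For such a distribution $p$, let $g=g(k)$ be the total $p$-mass of the green
texts. Then $\E_k[g]=\pi_0$.

\subsection{The two RGS samplers}

Each sampler sees candidates $X_1,X_2,\ldots$ drawn independently from $p$ and
has a budget $M\geq1$.

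\paragraph{Rejection sampler}
In round $j$ it examines $X_j$ and tosses a coin that lands heads with
probability $\alpha$. It stops and returns $X_j$ if $X_j$ is green, if the coin
lands heads, or if $j=M$.

\paragraph{Parallel sampler}
It computes the green fraction $P$ of $X_1,\ldots,X_M$. With probability
$\min\{P/\alpha,\,1-\alpha(1-P)\}$ it returns a uniformly chosen green
candidate, and otherwise a uniformly chosen red one. Candidates are counted with
multiplicity.

\medskip
Let $q=q(k)$ be the probability that the output is green, given the key. In the
limit $M\to\infty$ we have $q=f(g)$, where
\begin{equation}
\label{eq:f}
f(x)=
\begin{cases}
\dfrac{x}{x+\alpha(1-x)} & \text{for the rejection sampler},\\[10pt]
\min\{x/\alpha,\;1-\alpha(1-x)\} & \text{for the parallel sampler}.
\end{cases}
\end{equation}
The second line is the law of large numbers for $P$. For the first, round $M$ is
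reached with probability at most $(1-\alpha)^{M-1}$, so the limit is the sampler
with no cap. Each of its rounds returns a green text with probability $g$ and a
red text with probability $\alpha(1-g)$.

\begin{proposition}[Privacy; \citealp{han2026}, Propositions 1 and 2]
\label{prop:privacy}
For either sampler, every budget and every key, each text $y$ is returned with
probability between $e^{-\eps}p(y)$ and $e^{\eps}p(y)$.
\end{proposition}

Appendix~\ref{app:privacy} gives one proof for both samplers.

\section{Estimation}

\subsection{Moment estimator}

Consider $n$ texts, independent given the key, with reference distributions
$p_1,\ldots,p_n$. Those indexed by a nonempty set $I_1$ are produced by running
a sampler on $p_i$. The rest, indexed by $I_0$, are drawn from $p_i$ itself. Let
$g_i$ and $q_i$ be the quantities above for $p=p_i$, and let $\bar H$ be the
fraction of the $n$ texts that are green. The prevalence $\lambda=|I_1|/n$ is
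estimated by
\[
\tilde\lambda=\frac{\bar H-\pi_0}{d},
\qquad\text{where}\quad \pi_1=f(\pi_0),\quad d=\pi_1-\pi_0>0.
\]
Its error has three sources:
\[
V=\bar H-\E[\bar H\mid k],\qquad
B(k)=\frac1{|I_1|}\sum_{i\in I_1}(q_i-\pi_1),\qquad
U(k)=\frac1{|I_0|}\sum_{i\in I_0}(g_i-\pi_0).
\]

\begin{proposition}[MSE; \citealp{han2026}, Propositions 3 and 4]
\label{prop:mse}
Let $0<\lambda<1$. For every key, $\E[V^2\mid k]\leq 1/(4n)$ and
\[
d^2\,\E[(\tilde\lambda-\lambda)^2\mid k]
=\E[V^2\mid k]+\bigl(\lambda B(k)+(1-\lambda)U(k)\bigr)^2 .
\]
Let $\bar p_0$ and $\bar p_1$ be the averages of the $p_i$ over $I_0$ and $I_1$.
Under Assumption~\ref{ass:color} and with $M\to\infty$,
\begin{gather*}
\E[(\tilde\lambda-\lambda)^2]
=\frac{\E[V^2]}{d^2}+\lambda^2\Bigl(\frac{\E_k[B(k)]}{d}\Bigr)^2+R,\\
0\leq R\leq\frac{\pi_0(1-\pi_0)}{d^2}
\bigl\|\lambda e^{\eps}\bar p_1+(1-\lambda)\bar p_0\bigr\|_2^2 .
\end{gather*}
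\end{proposition}

See Appendix~\ref{app:mse} for the proof. Clipping $\tilde\lambda$ to $[0,1]$
never increases its error. In a large and diverse corpus, where $1/n$,
$\|\bar p_0\|_2$ and $\|\bar p_1\|_2$ are small, only the middle term survives.
This is the term that the main result controls.

\subsection{Bias control}
\label{sec:bias}

\begin{proposition}[Monotonicity of the bias; \citealp{han2026}, Proposition 5]
\label{prop:main}
Under Assumption~\ref{ass:color} and with $M\to\infty$, the normalized bias
$d^{-1}|\E_k[B(k)]|$ is a non-increasing function of $\pi_0$
\begin{enumerate}
\item on $(0,1)$ for the rejection sampler;
\item on $[\tau,1)$ for the parallel sampler, where $\tau=(1+e^\eps)^{-1}$.
\end{enumerate}
\end{proposition}

For a single distribution $p$, put
\[
b=\frac{\pi_1-\E_k[q]}{d}.
\]
The quantity $-d^{-1}\E_k[B(k)]$ is the average of $b$ over $p=p_i$, $i\in I_1$.
Proposition~\ref{prop:main} therefore follows once $b$ is shown to be
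nonnegative and non-increasing on the stated ranges. The next two facts do this.

We start with the rejection sampler. Call $X_j$ a \emph{repeat} if it equals an
earlier candidate, and \emph{new} otherwise. Draw all candidates and coins in
advance. Let $T$ be the index of the first head, let $D\geq1$ be the number of
distinct texts among $X_1,\ldots,X_T$, and let $A$ be the event that $X_T$ is a
repeat. None of these refers to the colors, so their joint law does not depend
on $\pi_0$.

\begin{fact}[Rejection sampler]
\label{fact:rej}
We have
\begin{equation}
\label{eq:series}
b=\frac{\E\bigl[\ind_A\,(1-\pi_0)^{D-1}\bigr]}{1-\alpha}.
\end{equation}
In particular, $b$ is nonnegative and non-increasing on $(0,1)$.
\end{fact}

\begin{proof}
Probabilities are over the key, the candidates and the coins. Let $\rho$ be the
probability that the sampler returns a repeat, and let $F_j$ be the event that
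round $j$ is reached and $X_j$ is new. On $F_j$, no earlier round has looked at
the color of $X_j$. Given $F_j$, round $j$ therefore returns a green text with
probability $\pi_0$, and returns some text with probability
$a=\pi_0+\alpha(1-\pi_0)$. A returned repeat is red, because it was rejected
before. Hence
\[
\E_k[q]=\pi_0\sum_j\Pr[F_j]
\qquad\text{and}\qquad
1-\rho=a\sum_j\Pr[F_j].
\]
Since $\pi_0=a\pi_1$, we get $\E_k[q]=\pi_1(1-\rho)$ and $d=\pi_1(1-a)$, so
\begin{equation}
\label{eq:repeat}
b=\frac{\rho}{1-a}=\frac{\rho}{(1-\alpha)(1-\pi_0)}.
\end{equation}
A red text can be returned only at the first head. Thus a repeat is returned
exactly when $A$ occurs and all $D$ texts among $X_1,\ldots,X_T$ are red, which
gives $\rho=\E[\ind_A(1-\pi_0)^D]$.
\end{proof}

Since $1-a$ is the probability of rejecting $X_1$, equation~\eqref{eq:repeat}
says that
\[
b=\Pr[\text{a repeat is returned}\mid\text{the first candidate is rejected}].
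\]

\begin{fact}[Parallel sampler]
\label{fact:par}
The quantity $b$ is nonnegative and non-increasing on $[\tau,1)$.
\end{fact}

\begin{proof}
Since $f$ is concave, Jensen's inequality gives $b\geq0$. The gain
$\varphi(x)=f(x)-x$ is concave with $\varphi(1)=0$. For $\pi_0\geq\tau$, the
minimum in \eqref{eq:f} is its second term, so $d=(1-\alpha)(1-\pi_0)$ and
\begin{equation}
\label{eq:gain}
1-b=\frac{\E_k[\varphi(g)]}{(1-\alpha)(1-\pi_0)}.
\end{equation}
Let $\tau\leq s<t<1$. Take a coloring with green probability $s$. Keep each red
text red independently with probability $r=(1-t)/(1-s)$, and turn the others
green. The result is a coloring with green probability $t$, and the two green
masses satisfy $g_s\leq g_t\leq1$. If $g_s<1$, the chord of $\varphi$ from $g_s$
to $1$ gives
\[
\varphi(g_t)\geq\frac{1-g_t}{1-g_s}\,\varphi(g_s),
\]
and the fraction has mean $r$ given the first coloring. If $g_s=1$, then
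$\varphi(g_t)=\varphi(g_s)=0$. Hence $\E[\varphi(g_t)]\geq r\,\E[\varphi(g_s)]$,
which says that the right side of \eqref{eq:gain} is non-decreasing in $\pi_0$.
\end{proof}

This completes the proof of Proposition~\ref{prop:main}. The range in its second
part cannot be enlarged. If $p$ is uniform on two texts, then
$\E_k[\varphi(g)]=(1-\alpha)\pi_0(1-\pi_0)$. On $(0,\tau]$ we have
$d=(1/\alpha-1)\pi_0$, so $b=1-\alpha(1-\pi_0)$ is strictly increasing there.

\subsection{Finite candidate budgets}

A deployed sampler has a finite budget, while the estimator still uses the
limiting values $\pi_1$ and $d$. This adds a second source of bias, but the
total obeys the same law.

\begin{proposition}[Monotonicity at every budget]
\label{prop:finite}
Both conclusions of Proposition~\ref{prop:main} hold for every finite $M\geq1$,
with $\pi_1=f(\pi_0)$ and $d=\pi_1-\pi_0$ unchanged.
\end{proposition}

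The proof is in Appendix~\ref{app:finite}. For the rejection sampler, exhausting
the budget plays the same role as returning a repeat. For the parallel sampler,
a finite budget replaces $p$ by an empirical distribution.

\section{Discussion}

Equation~\eqref{eq:repeat} explains why a larger green fraction helps the
rejection sampler: it stops sooner, and has fewer chances to meet a text twice.
Equation~\eqref{eq:series} also shows that its normalized bias is convex in
$\pi_0$, so the benefit of raising $\pi_0$ diminishes. These results concern
only the bias term of Proposition~\ref{prop:mse}. The value of $\pi_0$ that
minimizes the total error also depends on $n$ and on the distributions $p_i$,
and we do not determine it. Since $A$ and $D$ can be simulated from the base
model without a key, one batch of samples estimates the whole curve
\eqref{eq:series}, which may be useful in making that choice.

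\appendix

\section{Proofs}

Nothing in this appendix is used in the proof of Proposition~\ref{prop:main}.

\subsection{Sampler proofs}

\subsubsection{Proof of Proposition~\ref{prop:privacy}}
\label{app:privacy}

\begin{proof}
Fix the key. A text with $p(y)=0$ is never returned, so let $p(y)>0$. Both
samplers select an index using only the candidates' colors and independent
randomness. Given the colors, each candidate has the law $p$ conditioned on its
color. Hence $y$ is returned with probability $p(y)\,q/g$ if it is green, and
$p(y)(1-q)/(1-g)$ if it is red. Both multipliers of $p(y)$ lie in
$[\alpha,1/\alpha]$ provided that
\[
g\leq q\leq\min\{g/\alpha,\;1-\alpha(1-g)\}.
\]
For the parallel sampler, $q=\E[f(P)\mid k]$ and $\E[P\mid k]=g$, so these
bounds follow from $f(x)\geq x$ and Jensen's inequality. For the rejection
sampler, the first round alone gives $q\geq g$ and $1-q\geq\alpha(1-g)$. Round
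$j$ is reached with probability at most $(1-\alpha)^{j-1}$, so
$q\leq\sum_{j\geq1}(1-\alpha)^{j-1}g=g/\alpha$.
\end{proof}

\subsection{Estimation proofs}

\subsubsection{Proof of Proposition~\ref{prop:mse}}
\label{app:mse}

\begin{proof}
Put $S=\lambda B(k)+(1-\lambda)U(k)$, so that $d(\tilde\lambda-\lambda)=V+S$.
Given $k$, the term $S$ is constant and $V$ is a centered average of $n$
independent Bernoulli variables. This proves the conditional statements.
Averaging over $k$ and using $\E_k[U(k)]=0$ gives the second identity with
$R=\Var_k[S]/d^2$.

Both functions in \eqref{eq:f} have slopes in $[0,e^\eps]$. Changing the color
of $y$ therefore changes $S$ by at most
$w(y)=\lambda e^\eps\bar p_1(y)+(1-\lambda)\bar p_0(y)$. Reveal the colors one
at a time. When $y$ is revealed, the conditional mean of $S$ changes by
$(\ind\{y\text{ is green}\}-\pi_0)\Delta_y$, where $\Delta_y$ depends only on
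the earlier colors and $|\Delta_y|\leq w(y)$. These increments are orthogonal.
They sum to $S-\E_k[S]$ in $L^2$, since $S$ is a bounded function of the colors.
Thus $\Var_k[S]\leq\pi_0(1-\pi_0)\|w\|_2^2$.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:finite}}
\label{app:finite}

\begin{proof}
As before, it suffices to show that $b$ is nonnegative and non-increasing for
one distribution $p$.

\textbf{Rejection sampler.}
The capped sampler returns a green text exactly when the uncapped one does so
within $M$ rounds. Restrict both sums in the proof of Fact~\ref{fact:rej} to
$j\leq M$. This gives \eqref{eq:repeat}, where $\rho$ is now the probability
that the uncapped sampler fails to return a new candidate within $M$ rounds. If
$T\leq M$, this failure means that $A$ occurs and $X_1,\ldots,X_T$ are red. If
$T>M$, it means that $X_1,\ldots,X_M$ are red. Let $D_M\geq1$ be the number of
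distinct texts among the first $\min\{T,M\}$ candidates. Then
\[
b=\frac{\E\bigl[\ind_{A\cup\{T>M\}}\,(1-\pi_0)^{D_M-1}\bigr]}{1-\alpha},
\]
which is nonnegative and non-increasing on $(0,1)$.

\textbf{Parallel sampler.}
The output is green with probability $f(P)$ given the candidates and the key,
and $P$ is the green mass of the empirical distribution $\hat p$ of
$X_1,\ldots,X_M$. This distribution is independent of the key, and its law does
not depend on $\pi_0$. Apply Fact~\ref{fact:par} to $\hat p$ and average over
the candidates.
\end{proof}

\end{document}
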